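\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\title{Admissible Memory Patterns for Subgradient-Based Methods\\ between Mirror-Descent and Dual-Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\fv}[2]{\langle #1,#2\rangle}
\newcommand{\Err}{\mathcal{E}_N}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{method}{Method}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\maketitle

\begin{abstract}
The mirror-descent method builds its subproblem from the latest linearization of the objective function, and the dual-averaging method builds it from all of them. Ito and Fukuda proved that arbitrary switching between the two keeps the optimal complexity. We ask what happens under other selections of the linearizations. For an arbitrary prescribed affine combination of memory windows, we give a necessary and sufficient condition for the minimax error $MR/\sqrt{N+1}$. With one window per iteration, the condition is that any two windows be nested or disjoint. The obvious limited-memory method, which keeps the last $m\ge2$ linearizations, violates it and loses even the order of convergence: with the best constant step, the worst-case error of its averaged iterate is $\Theta(MR(m/N)^{1/4})$ once $N$ exceeds a constant multiple of $m\log m$. A fixed convex combination of window lengths has the optimal order if and only if the greatest common divisor of the lengths is one. Evaluating the subgradients at averaged points restores the optimal order for every such combination.

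\medskip\noindent
\textbf{Keywords:} non-smooth convex optimization; mirror-descent method; dual-averaging method; limited memory; multistep methods; complexity bounds
\end{abstract}

\section{Introduction}

\subsection{Background on the MDM, the DAM, and their combinations}

Consider the minimization of an $M$-Lipschitz convex function over a simple convex set, starting within distance $R$ of a solution. Two classical methods find an $\varepsilon$-solution in the optimal number $O(M^2R^2/\varepsilon^2)$ of iterations: the Mirror-Descent Method (MDM) \cite{BT03,NY83} and the Dual-Averaging Method (DAM) \cite{Nes09}. The subproblem of the MDM contains one linearization and is centered at the latest iterate. That of the DAM contains all linearizations and is centered at the initial point.

Ito and Fukuda \cite{IF16} isolated a property of these subproblems which implies the optimal estimate. They proved that it survives any switching between an extended Mirror-Descent (MD) model and a Dual-Averaging (DA) model, and they interpreted switching as a selection of past linearizations \cite[Remark 3.1]{IF16}. The selections obtained in this way are special, because each iteration either keeps all the stored linearizations or discards all of them. This suggests the question studied here:
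\begin{quote}
\emph{Which selections of past linearizations preserve optimality? In particular, may one keep the last $m$ of them?}
\end{quote}

Several other works give sufficient conditions. McMahan \cite{McM17} expressed the MDM as a dual-averaging scheme which also accumulates normal vectors of the feasible region. Juditsky, Kwon, and Moulines \cite{JKM23} allow, at each iteration, a convex set of dual updates containing those of both methods. Fang \emph{et al.}\ \cite{FHPF} treat variable steps. Mhaisen and Iosifidis \cite{MI25,MI26} discard the stored history at selected times and study the resulting dynamic regret. To our knowledge, neither a necessary condition nor the rate of the sliding window is known.

In a complementary direction, Zoll and Grimmer \cite{ZG26} characterized the step-size matrices of minimax optimal subgradient methods. Such matrices do not distinguish the selections considered here, all of which produce the same iterates when there is no constraint.

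\subsection{Our contributions}

We let each subproblem be a prescribed affine combination of \emph{window models}. A window model consists of a past iterate, used as the center, and all the linearizations obtained after it. We prove the following results (see Table~\ref{tab}).

First, we characterize the combinations which satisfy the estimate of \cite{IF16}, or equivalently attain the minimax error (Theorem~\ref{thm-exact}). Each subproblem produces a normal vector of the feasible region, and this vector enters the later subproblems with certain coefficients. The condition is that these coefficients be nonnegative and nonincreasing in time. Hence the sufficient property of \cite{IF16} is also necessary in this class. With one window per iteration, the condition says that no two windows cross. If, in addition, discarded linearizations are never reloaded, only the switchings of \cite{IF16} remain (Corollary~\ref{cor-window}).

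Second, we determine the order of convergence for every fixed convex combination of window lengths. If the greatest common divisor of the lengths is one, the averaged iterate has the optimal order $N^{-1/2}$. Otherwise the best order over all scaling parameters is $N^{-1/4}$, and with the usual parameters the worst-case error does not even tend to zero. The second procedure of \cite{IF16}, which evaluates subgradients at averaged points, has the optimal order in all cases (Theorems~\ref{thm-upper} and~\ref{thm-period}). Thus the two procedures, which share one estimate in \cite{IF16}, behave differently outside that framework.

Third, we find the sharp dependence on the length $m$ of a sliding window (Theorem~\ref{thm-sharp}). The error is $\Theta(MR(m/N)^{1/4})$, so a longer window is worse, although $m=1$ and $m=\infty$ are both optimal. The main difficulty is to make one fixed convex function sustain the instability on the time scale $m$.

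Section~\ref{sec-existing} reviews the existing methods, and Section~\ref{sec-rules} constructs the general auxiliary functions. Section~\ref{sec-upper} contains the characterization and the upper bounds. Section~\ref{sec-lower} proves the lower bounds.

\begin{table}[htbp]
\caption{Worst-case error divided by $MR$ in the Euclidean setting, with unit weights and the best constant scaling parameter. Starred entries are proved here. In the last three rows, the constants may depend on the window lengths and their coefficients, except in $\Theta((m/N)^{1/4})$, which holds uniformly for $N\ge Cm\log m$.}
\label{tab}
\centering\medskip
\begin{tabular}{l|c|c}
\hline
selection of linearizations & Method~\ref{meth} (a) & Method~\ref{meth} (b)\\
\hline\hline
MD/DA switching \cite{IF16} & $1/\sqrt{N+1}$ & $1/\sqrt{N+1}$\\
any monotone rule & *$1/\sqrt{N+1}$ & *$1/\sqrt{N+1}$\\
\hline
fixed lengths with $\gcd=1$ & *$\Theta(N^{-1/2})$ & *$\Theta(N^{-1/2})$\\
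fixed lengths with $\gcd\ge2$ & *$\Theta(N^{-1/4})$ & *$\Theta(N^{-1/2})$\\
the last $m\ge2$ linearizations & *$\Theta((m/N)^{1/4})$ & *$\Theta(N^{-1/2})$\\
\hline
\end{tabular}
\end{table}

\subsection{Problem setting and assumptions}

We follow the notation of \cite{IF16}. Let $E$ be a finite dimensional real space with norm $\norm{\cdot}$ and dual norm $\norm{\cdot}_*$. The problem is $\min_{x\in Q}f(x)$, where $Q$ is closed and convex, $f$ is convex and subdifferentiable on $Q$, and a solution $x^*$ exists. At a test point $x_k$ we receive $g_k\in\partial f(x_k)$ and form the linearization
\[ l_f(x_k;x):=f(x_k)+\fv{g_k}{x-x_k}. \]
The prox-function $d$ is continuously differentiable and $\sigma$-strongly convex on $Q$. We write
\[ l_d(z;x):=d(z)+\fv{\nabla d(z)}{x-z},\qquad \xi(z,x):=d(x)-l_d(z;x)\ge\tfrac\sigma2\norm{x-z}^2 . \]
At the initial point $x_0\in Q$ we assume $d(x_0)=0$ and $\nabla d(x_0)=0$, which is achieved by using $\xi(x_0,\cdot)$ as the prox-function. The weight parameters $\{\lambda_k\}_{k\ge0}$ are positive, and $S_k:=\sum_{i=0}^k\lambda_i$. The scaling parameters $\{\beta_k\}_{k\ge-1}$ are positive and nondecreasing.

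The \emph{Euclidean setting} means that $E$ is Euclidean, $x_0=0$, $d(x)=\frac12\norm{x}^2$, and $\lambda_k\equiv1$. For a method with prescribed scaling parameters and output $\hat x_N$, let $\Err$ be the supremum of $f(\hat x_N)-f(x^*)$ in this setting. The supremum ranges over all dimensions, all choices of subgradients, and all problems such that $f$ is $M$-Lipschitz on $E$ and $\norm{x^*}\le R$. No deterministic method using $N$ subgradients can guarantee an error below $MR/\sqrt{N+1}$ \cite[Appendix A]{DT16}.

\section{Existing optimal methods}\label{sec-existing}

All methods below minimize auxiliary functions $\psi_k$ over $Q$, starting with $\psi_{-1}:=\beta_{-1}d$.

\begin{method}[\cite{IF16}]\label{meth}
Let $z_k:=\argmin_{x\in Q}\psi_k(x)$. For $k\ge0$, define the test point $x_k$ and the approximate solution $\hat x_k$ by one of the procedures
\[
\text{\rm(a)}\quad x_k:=z_{k-1},\quad \hat x_k:=\frac1{S_k}\sum_{i=0}^k\lambda_ix_i;
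\qquad\qquad
\text{\rm(b)}\quad \hat x_k:=x_k:=\frac1{S_k}\sum_{i=0}^k\lambda_iz_{i-1}.
\]
\end{method}

To describe the known choices of $\psi_k$ in one notation, define the \emph{window model} with anchor $r\in\{-1,\dots,k-1\}$ by
\begin{equation}\label{window}
\psi_k^{[r]}(x):=\psi_r(z_r)+\sum_{i=r+1}^k\lambda_il_f(x_i;x)+\beta_kd(x)-\beta_rl_d(z_r;x).
\end{equation}
Suppose that $\psi_k=\psi_k^{[r(k)]}$ for every $k$. The extended MD model of \cite{IF16} is the choice $r(k)=k-1$, and the DA model is $r(k)=r(k-1)$. The anchors $r(k)\equiv-1$ give the DAM under (a) and the double averaging method \cite{NS15} under (b). The partially lazy method of \cite{MI26} uses the MD model at equally spaced iterations and the DA model in between.

In this notation, the framework of \cite{IF16} reads as follows.

\begin{property}\label{prop1}
{\rm(i)} $\psi_{-1}(z_{-1})=0$ and $z_{-1}=x_0$. Moreover, for all $k\ge0$ and $x\in Q$,
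\[
\text{\rm(ii)}\quad\psi_k(x)\ge\psi_k^{[k-1]}(x),\qquad\qquad
\text{\rm(iii)}\quad\psi_k(z_k)\le\sum_{i=0}^k\lambda_il_f(x_i;x)+\beta_kl_d(z_k;x).
\]
\end{property}

\begin{theorem}[{\cite[Lemma 3.4 and Theorem 4.2]{IF16}}]\label{thm-IF}
Under Property~\ref{prop1}, both procedures of Method~\ref{meth} satisfy, for every $N\ge0$,
\begin{equation}\label{estimate}
f(\hat x_N)-f(x^*)\le\frac1{S_N}\Big(\beta_Nd(x^*)+\frac1{2\sigma}\sum_{i=0}^N\frac{\lambda_i^2}{\beta_{i-1}}\norm{g_i}_*^2\Big).
\end{equation}
\end{theorem}

\section{Construction of auxiliary functions with general memory}\label{sec-rules}

A \emph{rule} is a prescribed array of real numbers $p_{k,r}$ with $\sum_{r=-1}^{k-1}p_{k,r}=1$ for each $k\ge0$. It defines
\begin{equation}\label{rule}
\psi_k:=\sum_{r=-1}^{k-1}p_{k,r}\psi_k^{[r]}.
\end{equation}
Since $\psi_k-\beta_kd$ is affine, each iteration solves one subproblem of the usual form. We single out two classes of rules.
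\begin{itemize}
\item A \emph{single-window rule} is $\psi_k=\psi_k^{[r(k)]}$. Its $k$th window is $\{r(k)+1,\dots,k\}$.
\item A \emph{stationary rule} is $\psi_k=\sum_{j=1}^nq_j\psi_k^{[\max\{k-j,-1\}]}$, where $q=(q_1,\dots,q_n)$ is a probability vector. Its \emph{period} is $m:=\gcd\{j:q_j>0\}$, and its mean length is $\bar m:=\sum_jjq_j$.
\end{itemize}
The \emph{sliding window} of length $m$ is the case $n=m$, $q_m=1$. In the Euclidean setting with $\beta_k\equiv\beta$, it is the iteration
\[ z_k=\Pi_Q\big(z_{k-m}-\beta^{-1}(g_{k-m+1}+\dots+g_k)\big), \]
where $\Pi_Q$ is the projection onto $Q$ and terms with negative indices are zero.

Define the \emph{memory coefficients} of a rule, for $j\ge0$, by
\begin{equation}\label{memory}
h_{k,j}:=0\quad(k<j),\qquad h_{j,j}:=1,\qquad h_{k,j}:=\sum_{r=j}^{k-1}p_{k,r}h_{r,j}\quad(k>j).
\end{equation}
Put $v_k:=\nabla\psi_k(z_k)$ and $\nu_k(x):=\fv{v_k}{x-z_k}$. The optimality of $z_k$ means that $\nu_k\ge0$ on $Q$. We also have
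\begin{equation}\label{expand}
\psi_k=\psi_k(z_k)+\nu_k+\beta_k\xi(z_k,\cdot).
\end{equation}
The next lemma extends the representation of the MDM by accumulated normal vectors \cite{McM17}.

\begin{lemma}\label{lem-rep}
Let $\Phi_k:=\sum_{i=0}^k\lambda_il_f(x_i;\cdot)+\beta_kd$. For $-1\le r<k$,
\begin{equation}\label{rep}
\psi_k^{[r]}=\Phi_k-\sum_{j=0}^rh_{r,j}\nu_j,\qquad\qquad \psi_k=\Phi_k-\sum_{j=0}^{k-1}h_{k,j}\nu_j .
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{window}) and (\ref{expand}), $\psi_k^{[r]}=\psi_r-\nu_r+\Phi_k-\Phi_r$. This gives the first identity for $r=-1$, since $\psi_{-1}=\Phi_{-1}$ and $\nu_{-1}=0$. For $r\ge0$, it gives the first identity whenever the second holds at index $r$. By (\ref{rule}) and (\ref{memory}), the first identity for all $r<k$ implies the second at index $k$. The lemma follows by induction.
\end{proof}

\begin{remark}\label{rem-verify}
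In the Euclidean setting, differentiation of (\ref{rep}) gives
\begin{equation}\label{dynamics}
\beta_kz_k=\sum_{j=0}^k(h_{k,j}v_j-g_j).
\end{equation}
Conversely, suppose that vectors $g_k$, $v_k$, and $z_k\in Q$ satisfy (\ref{dynamics}) and $\fv{v_k}{x-z_k}\ge0$ on $Q$. Induction on $k$ shows that the auxiliary functions built from these $g_k$ have $\nabla\psi_k(z_k)=v_k$, so their minimizers are the given $z_k$. All our examples are verified in this way.
\end{remark}

We call a rule \emph{monotone up to $N$} if
\[ 1=h_{j,j}\ge h_{j+1,j}\ge\dots\ge h_{N-1,j}\ge0\qquad(0\le j<N), \]
and \emph{monotone} if this holds for every $N$.

\begin{proposition}\label{prop-mono}
The auxiliary functions of a monotone rule satisfy Property~\ref{prop1}.
\end{proposition}

\begin{proof}
Condition (i) is immediate. By (\ref{expand}) and (\ref{rep}),
\[
\psi_k-\psi_k^{[k-1]}=\sum_{j=0}^{k-1}(h_{k-1,j}-h_{k,j})\nu_j,\qquad
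\sum_{i=0}^k\lambda_il_f(x_i;\cdot)+\beta_kl_d(z_k;\cdot)-\psi_k(z_k)=\sum_{j=0}^kh_{k,j}\nu_j .
\]
Both right hand sides are nonnegative on $Q$.
\end{proof}

\section{Subgradient-based methods with general memory}\label{sec-upper}

\subsection{Characterization of the exactly optimal rules}

\begin{theorem}\label{thm-exact}
Fix $N\ge1$, $M,R>0$, a rule, and one of the two procedures of Method~\ref{meth}. The following assertions are equivalent.
\begin{itemize}
\item[\rm(i)] The rule is monotone up to $N$.
\item[\rm(ii)] The estimate (\ref{estimate}) holds for all problems, prox-functions, and parameters.
\item[\rm(iii)] With $\beta_k\equiv M\sqrt{N+1}/R$, we have $\Err\le MR/\sqrt{N+1}$.
\end{itemize}
If {\rm(i)} fails, then {\rm(iii)} fails on a half-space of $\Real^{N+1}$.
\end{theorem}

\begin{proof}
The point $\hat x_N$ does not depend on $\psi_k$ for $k\ge N$. Under (i), setting $\psi_k:=\psi_k^{[k-1]}$ for these $k$ gives a monotone rule, so (ii) follows from Proposition~\ref{prop-mono} and Theorem~\ref{thm-IF}. Substituting the parameters into (\ref{estimate}) shows that (ii) implies (iii).

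Suppose that (i) fails in column $j$. We perturb the classical example of a maximum of coordinates \cite{DT16,NY83}. After rescaling the variable and the objective, we may assume $M=1$, $R=\sqrt{N+1}$, and $\beta_k\equiv1$.

Put $a_k:=h_{k,j}$ for $-1\le k<N$, $a_N:=0$, and $\delta_k:=a_k-a_{k-1}$. Then $\sum_{k=0}^N\delta_k=0$, and $\delta_k>0$ for some $k>j$. We can therefore choose numbers $t_{-1},\dots,t_N$ with
\[ t_j=0,\qquad t_k>0\quad(k\ne j),\qquad \sum_{k=0}^N\delta_kt_k>0 . \]
Let $e_0,\dots,e_N$ be an orthonormal basis of $E$. Put $w_k:=\sum_{l=k+1}^N(t_{l-1}-t_l)e_l$ and $w:=w_{-1}$. For small $\epsilon>0$, define
\[
g_k:=\sqrt{1-\epsilon^2\delta_k^2\norm{w_k}^2}\;e_k+\epsilon\delta_kw_k\quad(0\le k\le N),\qquad
z_k:=\epsilon a_kw-\sum_{i=0}^kg_i\quad(-1\le k<N).
\]
Each $g_k$ is a unit vector in the span of $e_k,\dots,e_N$, whereas $z_{k-1}-z_k=g_k-\epsilon\delta_kw$ lies in the span of $e_0,\dots,e_k$. Hence $\fv{g_i}{z_k}=0$ for $i>k$. As $\epsilon\to0$, we have $z_k\to-(e_0+\dots+e_k)$, and so
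\[ \fv{g_i}{z_k}\to-1\quad(i\le k),\qquad\qquad\fv{w}{z_k-z_j}\to t_k . \]
Let $u$ solve the triangular system $\fv{g_k}{u}=-1$, $0\le k\le N$. Its coordinates are $-1+\epsilon\delta_k(t_k-t_N)+O(\epsilon^2)$, which gives
\[ \norm{u}^2=N+1-2\epsilon\sum_{k=0}^N\delta_kt_k+O(\epsilon^2). \]
Thus $\Delta:=R/\norm{u}>1$ for small $\epsilon$. The point $x^*:=\Delta u$ has norm $R$ and satisfies $\fv{w}{x^*-z_j}\to t_N>0$. Fix a sufficiently small $\epsilon$ and set
\[ Q:=\{x:\fv{w}{x-z_j}\ge0\},\qquad f(x):=\max\{-\Delta,\fv{g_0}{x},\dots,\fv{g_N}{x}\}. \]
Then $Q$ contains $x^*$ and all the $z_k$, and $x^*$ is optimal with value $-\Delta$. On the convex hull of $z_{-1},\dots,z_{k-1}$ we have $f=\fv{g_k}{\cdot}=0$, so $g_k$ is a subgradient there, for each $k\le N$. Remark~\ref{rem-verify}, with $v_j=\epsilon w$ and $v_k=0$ otherwise, shows that these vectors form a run of either procedure. Its error is $\Delta>1=MR/\sqrt{N+1}$.
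\end{proof}

Together with Theorem~\ref{thm-IF} and Proposition~\ref{prop-mono}, this shows that a rule satisfies Property~\ref{prop1} on all problems if and only if it is monotone.

\subsection{Particular case of the single-window rules}

\begin{corollary}\label{cor-window}
A single-window rule satisfies the assertions of Theorem~\ref{thm-exact} if and only if any two of its windows with indices below $N$ are nested or disjoint. There are $\frac1{N+1}\binom{2N}{N}$ such choices of $r(0),\dots,r(N-1)$. Those with nondecreasing $r$ are exactly the $2^{N-1}$ switchings between the MD and the DA models.
\end{corollary}

\begin{proof}
Let $A_k:=\{k,r(k),r(r(k)),\dots,-1\}$. By (\ref{memory}), $h_{k,j}$ is one if $j\in A_k$ and zero otherwise. Monotonicity up to $N$ thus means
\begin{equation}\label{ancestor}
r(k)\in A_{k-1}\qquad(1\le k<N).
\end{equation}
The windows with indices $i<k$ are neither nested nor disjoint exactly when $r(i)<r(k)<i$. If (\ref{ancestor}) fails, then $r(k)$ lies strictly between two consecutive elements $r(i)<i$ of $A_{k-1}$, which gives such a pair. Conversely, if the rule is monotone up to $N$ and $r(k)<i<k<N$, then $r(k)\in A_i$, and hence $r(k)\le r(i)$.

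Condition (\ref{ancestor}) says that $r$ is the parent map of a plane tree whose vertices $-1,\dots,N-1$ are numbered in depth-first order. These trees are counted by the Catalan number. Finally, the elements of $A_{k-1}$ which are at least $r(k-1)$ are $k-1$ and $r(k-1)$.
\end{proof}

\subsection{Convergence analysis of the stationary rules}

Theorem~\ref{thm-exact} does not say how much a non-monotone rule loses. For stationary rules, we begin with upper bounds.

\begin{theorem}\label{thm-upper}
Consider a stationary rule with period $m$. Let $\lambda_k\equiv1$ and $\norm{g_k}_*\le M$.
\begin{itemize}
\item[\rm(i)] If $m=1$, there is a constant $C_q$, depending only on $q$, such that procedure {\rm(a)} satisfies
\begin{equation}\label{order}
f(\hat x_N)-f(x^*)\le\frac{C_q}{N+1}\Big(\beta_Nd(x^*)+\frac{M^2}\sigma\sum_{i=0}^N\frac1{\beta_{i-1}}\Big)\qquad(N\ge0).
\end{equation}
\item[\rm(ii)] Procedure {\rm(b)} satisfies an estimate of the form (\ref{order}) for every $m$.
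\item[\rm(iii)] In the Euclidean setting with $\beta_k\equiv\beta$ and $N\ge n$, procedure {\rm(a)} satisfies, for every $m$,
\[ \Err\le\frac{\beta R^2}{2(N+1)}+\frac{3nM^2}{\beta}\sqrt{\frac N{\bar m}} . \]
\end{itemize}
\end{theorem}

In particular, (\ref{order}) is $O(N^{-1/2})$ when $\beta_k$ is proportional to $\sqrt{k+2}$, with no need to fix $N$ or to assume that $Q$ is bounded.

\begin{proof}
Fix $N$. For $k<0$, put $z_k:=x_0$, $\beta_k:=\beta_{-1}$, and $g_k:=0$. For the analysis only, continue the recursion for $k>N$ with $g_k:=0$ and $\beta_k:=\beta_N$. Write $G_{k,j}:=g_{k-j+1}+\dots+g_k$ and $b_k:=\beta_kl_d(z_k;x^*)$. The inequality $\nu_k(x^*)\ge0$ reads
\[
\sum_jq_j\big[\fv{G_{k,j}}{z_k-x^*}+\beta_kd(z_k)-\beta_{k-j}l_d(z_{k-j};z_k)\big]\le\sum_jq_j(b_k-b_{k-j}).
\]
We have $\beta_kd(z_k)\ge\beta_{k-j}d(z_k)$ and $b_k\le\beta_Nd(x^*)$, and $b_k=0$ for $k<0$. Summing up to $N+T$, for any integer $T\ge n$, yields
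\begin{equation}\label{basic}
\sum_{k=0}^{N+T}\sum_jq_j\fv{G_{k,j}}{z_k-x^*}+\frac\sigma2Z\le\bar m\beta_Nd(x^*),\qquad
Z:=\sum_{k=0}^{N+T}\sum_jq_j\beta_{k-j}\norm{z_k-z_{k-j}}^2 .
\end{equation}
The first double sum equals $\sum_{i=0}^N\sum_jq_j\sum_{k=i}^{i+j-1}\fv{g_i}{z_k-x^*}$. Put $\rho_i:=\max_{i\le k<i+n}\norm{z_k-z_{i-1}}$. Under procedure (a), each inner product in this expression is at least $f(x_i)-f(x^*)-M\rho_i$. The convexity of $f$ then gives
\begin{equation}\label{basic-a}
(N+1)\big(f(\hat x_N)-f(x^*)\big)\le\beta_Nd(x^*)+M\sum_{i=0}^N\rho_i-\frac{\sigma}{2\bar m}Z .
\end{equation}

(i) Since $m=1$, we can choose $T$ so that every integer greater than $T-n$ is a sum of elements of the support of $q$. Each index in $[i-1,i+n-1]$ is then joined to $i+T$ by at most $T+1$ forward steps with lengths in that support. By the triangle inequality,
\[ \rho_i\le2(T+1)\max\{\norm{z_l-z_{l-j}}:\ q_j>0,\ i-1\le l-j,\ l\le i+T\}. \]
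Here $\beta_{l-j}\ge\beta_{i-1}$, and each pair $(l,j)$ occurs for at most $T+1$ values of $i$. Hence $Z\ge c_q\sum_{i=0}^N\beta_{i-1}\rho_i^2$ for some $c_q>0$. Inserting this into (\ref{basic-a}) and maximizing over each $\rho_i$ proves (\ref{order}).

(ii) In (\ref{basic}), use
\[ \fv{G_{k,j}}{z_k-z_{k-j}}+\frac{\sigma\beta_{k-j}}2\norm{z_k-z_{k-j}}^2\ge-\frac{\norm{G_{k,j}}_*^2}{2\sigma\beta_{k-j}} . \]
Since $\norm{G_{k,j}}_*\le nM$, and $G_{k,j}=0$ for $k-j\ge N$, we obtain
\begin{equation}\label{basic-b}
\sum_jq_j\sum_{i=0}^N\sum_{r=i-j}^{i-1}\fv{g_i}{z_r-x^*}\le\bar m\beta_Nd(x^*)+\frac{n^3M^2}{2\sigma}\sum_{i=0}^N\frac1{\beta_{i-1}} .
\end{equation}
We now apply the telescoping argument of \cite{NS15} with step $j$. Put $F_i:=(i+1)(f(x_i)-f(x^*))\ge0$, and recall that $(i+1)x_i=z_{-1}+\dots+z_{i-1}$. For $i\ge j$, the innermost sum in (\ref{basic-b}) equals
\[ j\fv{g_i}{x_i-x^*}+(i-j+1)\fv{g_i}{x_i-x_{i-j}}\ge F_i-F_{i-j}. \]
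For $i<j$, it equals
\[ (i+1)\fv{g_i}{x_i-x^*}+(j-1-i)\fv{g_i}{x_0-x^*}\ge F_i-nM\norm{x_0-x^*}. \]
The left hand side of (\ref{basic-b}) is therefore at least $F_N-n^2M\norm{x_0-x^*}$. The assertion follows from $M\norm{x_0-x^*}\le\beta_{-1}d(x^*)+M^2/(2\sigma\beta_{-1})$.

(iii) We view the iteration as a sequence of projections onto a moving set, as in Moreau's catching-up scheme \cite{Mor77}. Put $s_k:=\beta^{-1}\sum_{i\le k}g_i$, $w_k:=z_k+s_k$, and $a_k:=\sum_jq_jw_{k-j}$. The definition of $\psi_k$ gives $w_k=a_k+v_k/\beta$. This also holds for $k<0$, with $v_k=0$.

Fix $1\le t\le n$, and let $\Delta$ denote the difference between the values at $k$ and at $k-t$. The two optimality conditions give $\fv{\Delta v}{\Delta z}\le0$, so
\begin{align*}
\norm{\Delta w}^2&=\norm{\Delta a}^2+2\fv{\Delta v/\beta}{\Delta w}-\norm{\Delta v/\beta}^2\\
&\le\norm{\Delta a}^2+2\fv{\Delta v/\beta}{\Delta s}-\norm{\Delta v/\beta}^2\le\norm{\Delta a}^2+\norm{\Delta s}^2 .
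\end{align*}
Thus $\delta_k:=\norm{w_k-w_{k-t}}^2$ vanishes for $k<0$ and satisfies $\delta_k\le\sum_jq_j\delta_{k-j}+(nM/\beta)^2$. By induction, $\delta_k\le(nM/\beta)^2(k+n)/\bar m$ for $k\ge-n$. Since $N\ge n\ge\bar m$, we get, for $i\le N$,
\[ \rho_i\le\frac{nM}\beta\Big(1+\sqrt{3N/\bar m}\Big)\le\frac{3nM}\beta\sqrt{N/\bar m}. \]
Substitution into (\ref{basic-a}) completes the proof.
\end{proof}

\begin{remark}
The condition $m=1$ says that $1$ is the only root of $\zeta^n-\sum_jq_j\zeta^{n-j}$ on the unit circle. This is the strong root condition for linear multistep methods; see \cite{Dah56}, and \cite{SRBA17} for the multistep view of smooth optimization. Here the other roots can be excited only by the constraint.
\end{remark}

\section{Lower complexity bounds for periodic rules}\label{sec-lower}

Throughout this section, we consider procedure (a) with a stationary rule in the Euclidean setting. The letters $c$ and $C$ denote positive absolute constants, whose values may change. By (\ref{memory}), $h_{k,j}=h_{k-j}$, where $h_k$ is the probability that a random walk from $0$ with step distribution $q$ visits $k$. In particular,
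\begin{equation}\label{renewal}
0\le h_k\le1,\qquad h_k=0\ \text{ unless }m\mid k,\qquad h_1+\dots+h_k\ge\lfloor k/n\rfloor .
\end{equation}

A \emph{trajectory} is a sequence $\{(g_k,v_k,y_k)\}_{k=0}^N$ in a real Hilbert space such that
\begin{equation}\label{traj}
y_k=\sum_{j=0}^k(h_{k-j}v_j-g_j),\qquad\fv{v_j}{y_k}\ge0,\qquad\fv{v_k}{y_k}=0\qquad(0\le j,k\le N).
\end{equation}
Terms with negative indices are zero. Positive multiples, delays, and orthogonal sums of trajectories are trajectories. Given a trajectory, let $E$ be a finite dimensional subspace containing its vectors, and put $Q:=\{x\in E:\fv{v_j}{x}\ge0\text{ for all }j\}$. By Remark~\ref{rem-verify}, the points $z_k=y_k/\beta_k$ form a run of the method for any convex $f$ with $g_k\in\partial f(z_{k-1})$ for all $k$.

Our constructions on cones contain a multiple of the trajectory
\begin{equation}\label{simplex}
g_k=e_k-e_{k-1},\qquad v_k=0,\qquad y_k=-e_k,
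\end{equation}
where $e_0,\dots,e_N$ are orthonormal and $e_{-1}=0$. It satisfies $\fv{g_k}{y_{k-1}}=1$ for $k\ge1$ and $\fv{g_i}{y_{k-1}}\le0$ for $i\ne k$. It also makes the test points distinct, so that the $g_k$ are values of a single subgradient mapping.

\subsection{Lower bound for arbitrary scaling parameters}

Put $K:=\lfloor N/4\rfloor$. We first record the usual cost of short steps.

\begin{lemma}\label{lem-short}
For $N\ge2$, we have $\Err\ge\frac18\min\{MR,\beta_KR^2/N\}$.
\end{lemma}

\begin{proof}
Take $Q=[0,R]$ and $f(x)=-\epsilon x$, where $\epsilon:=\min\{M,\beta_KR/(2N)\}$. The point $z_k$ is the projection onto $Q$ of a convex combination of the nonnegative numbers $(\beta_rz_r+\epsilon(k-r))/\beta_k$. By induction, $\beta_kz_k\le\epsilon(k+1)$. Hence $x_k\le R/2$ for $K<k\le N$. These are at least half of the test points, so the error is at least $\epsilon R/4$.
\end{proof}

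\begin{theorem}\label{thm-period}
Suppose that $m\ge2$ and $N\ge16n$. For every choice of the scaling parameters,
\[ \Err\ge\frac{cM^2\sqrt N}{n\beta_K}\qquad\text{and}\qquad\Err\ge\frac{cMR}{\sqrt n\,N^{1/4}} . \]
In particular, $\liminf_{N\to\infty}\Err>0$ if $\beta_k=O(\sqrt k)$.
\end{theorem}

\begin{proof}
The idea is that a single contact with the boundary leaves an oscillation which never decays. Put $\mu:=N^{-1/2}$. Let $s^\circ_0:=1$, let $s^\circ_k:=-\mu$ for $k=m,2m,\dots$, and let $s^\circ_k:=0$ otherwise. Define a scalar trajectory by
\[ g^\circ_k:=s^\circ_k-s^\circ_{k-1},\qquad v^\circ_0:=1,\qquad v^\circ_k:=0\quad(k\ne0),\qquad y^\circ_k:=h_k-s^\circ_k . \]
By (\ref{renewal}), $0\le y^\circ_k\le2$, and $y^\circ_k>0$ only for $k=m,2m,\dots$. Since $m\ge2$, we have $g^\circ_0=1$, $g^\circ_1=-1$, and $|g^\circ_k|\le\mu$ otherwise. Moreover, $g^\circ_k=\mu$ whenever $y^\circ_{k-1}>0$.

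Form the orthogonal sum of $N$ copies of this trajectory, delayed by $0,\dots,N-1$, and of $\sqrt2$ times (\ref{simplex}). Let $\bar g$ have entry $\mu$ in each of the $N$ scalar coordinates and zero elsewhere. Then $\norm{\bar g}=1$ and $\norm{g_k}^2\le7$. At most one scalar coordinate of $g_i$ exceeds $\mu$. Therefore, for $k\ge1$ and $i\ne k$,
\[ \fv{g_i}{y_{k-1}}\le\fv{\bar g}{y_{k-1}}+2=\fv{g_k}{y_{k-1}}. \]
It follows that $g_k$ is a subgradient of
\[ f(x):=\max\{0,\fv{\bar g}{x},\fv{g_0}{x},\dots,\fv{g_N}{x}\} \]
at every positive multiple of $y_{k-1}$. This also holds for $k=0$, as $y_{-1}=0$. We have obtained a run for arbitrary scaling parameters, with $x^*=0$ and $f(x^*)=0$. By (\ref{renewal}),
\[
f(\hat x_N)\ge\fv{\bar g}{\hat x_N}\ge\frac{\mu}{(N+1)\beta_K}\sum_{k=0}^K\lfloor k/n\rfloor\ge\frac{c\sqrt N}{n\beta_K}.
\]
Multiplying both $f$ and the trajectory by $M/3$ proves the first bound. Combining it with Lemma~\ref{lem-short} gives the second.
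\end{proof}

By Theorem~\ref{thm-upper} (iii), the order $N^{-1/4}$ is attained with a constant $\beta$ of order $N^{3/4}M/R$.

\subsection{Sharp dependence on the length of a sliding window}

\begin{theorem}\label{thm-sharp}
There are absolute constants $c,C>0$ with the following property. For the sliding window of length $m\ge2$, every $N\ge Cm\log m$, and every constant scaling parameter $\beta$, we have $\Err\ge cM^2\sqrt{mN}/\beta$. Moreover,
\[ cMR\Big(\frac mN\Big)^{1/4}\le\inf_{\beta>0}\Err\le\sqrt6\,MR\Big(\frac mN\Big)^{1/4}. \]
\end{theorem}

We will create about $N/m$ orthogonal oscillations, each with amplitude of order $m$. The vectors needed to create them violate the subgradient inequalities by an amount of order $m$, and (\ref{simplex}) can absorb only a bounded violation. We therefore first construct a trajectory whose subgradient inequalities have a surplus of order $m$. It is obtained by superposing translates of a continuous-time profile, in which the window has length one.

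\begin{lemma}\label{lem-profile}
There are $T,\kappa>0$ and smooth functions $\tilde s,\tilde v:\Real\to\Real^2$ supported in $[0,T]$ such that
\[
\tilde g:=\tilde s',\qquad\tilde y(t):=\sum_{j\ge0}\tilde v(t-j)-\tilde s(t),\qquad\phi(t):=\int_{-\infty}^t\fv{\tilde g}{\tilde y'}
\]
satisfy the following conditions.
\begin{itemize}
\item[\rm(i)] $\fv{\tilde v(t)}{\tilde y(t')}\ge0$ for all $t,t'$, with equality if $t=t'$.
\item[\rm(ii)] $\phi$ is supported in $[0,T]$, and $\int\phi=\kappa$.
\item[\rm(iii)] $D(\tau):=\int\fv{\tilde g(t)}{\tilde y(t)-\tilde y(t+\tau)}\,dt\ge2\kappa\min\{1,\tau^2\}$ for all $\tau\in\Real$.
\end{itemize}
\end{lemma}

\begin{proof}
By translation, it suffices to find compactly supported functions. Let $I_j:=[j-\frac14,j+\frac14]$. Fix a smooth even function $\eta\ge0$ supported in the interior of $I_0$ with $\int\eta=1$, and put $V(t):=\sum_{j\ge1}\eta(t-j)$. For a smooth, compactly supported $L\ge0$ which vanishes on $I_0$, and for real numbers $\theta,t_0$, take
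\[
\tilde v=(\eta,0),\qquad\tilde s=\big(\eta-L,\,-\theta\eta(\cdot-t_0)\big),\qquad\text{so that}\qquad\tilde y=\big(V+L,\,\theta\eta(\cdot-t_0)\big).
\]
Condition (i) holds for all these choices. We have $D(\tau)=P(0)-P(\tau)$ and $\phi(+\infty)=P'(0)$, where
\[
P(\tau):=P_L(\tau)-\theta^2\int\eta'(t)\eta(t+\tau)\,dt,\qquad P_L(\tau):=\int(\eta'-L')(t)\,(V+L)(t+\tau)\,dt .
\]
Each $L$ below has $P_L'(0)>0$, and we always set $\theta^2:=P_L'(0)/\int(\eta')^2$. Then $\phi$ has compact support and $D(0)=D'(0)=0$. Note that $P=P_L$ at the integers, and that $D$ does not depend on $t_0$.

\emph{Step 1: positivity at the nonzero integers.}
Put $a_{-1}:=3$, $a_1:=1$, $a_2:=-2$, and $a_j:=0$ otherwise. Choose a smooth, compactly supported $L_1\ge0$ which equals $1+a_j(t-j)+(t-j)^2$ on $I_j$ for $j\in\{-1,1,2\}$ and vanishes on the other $I_j$. Then
\[ \int L_1'(t)\eta(t-j)\,dt=a_j\quad\text{for all }j,\qquad\qquad\int L_1''V=4 . \]
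For $L=\epsilon L_1$, integration by parts gives, uniformly in the integer $j$,
\[ P_L'(0)=4\epsilon+O(\epsilon^2),\qquad\qquad P_L(j)=-\epsilon\Big(a_j+\sum_{i>-j}a_i\Big)+O(\epsilon^2). \]
The expression in parentheses takes the following values.
\[
\begin{array}{c|cccccc}
j&\le-2&-1&0&1&2&\ge3\\ \hline
a_j+\sum_{i>-j}a_i&0&1&-1&0&0&2
\end{array}
\]
Fix $\epsilon>0$ so small that $P_L'(0)>0$ and $D(j)\ge\epsilon/2$ for all $j\ne0$. Denote this function $D$ by $D_1$. Its first two derivatives are bounded on $\Real$. Hence, for $|\delta|\le\frac12$,
\[ D_1(\delta)\ge-C\delta^2,\qquad\qquad D_1(j+\delta)\ge\epsilon/2-C|\delta|\quad(j\ne0). \]
Since $\sin^2\pi\delta\ge4\delta^2$, we can fix $A>0$ so large that
\begin{equation}\label{D1}
D_1(\tau)+A\sin^2\pi\tau\ge\frac\epsilon4\min\{1,\tau^2\}\qquad(\tau\in\Real).
\end{equation}

\emph{Step 2: positivity between the integers.}
Let $\chi\ge0$ be smooth and supported in $[1,2]$, with $\int\chi=1$. Put $\hat\eta:=\int\eta(t)\cos2\pi t\,dt>0$. For large $\Lambda$, take $L:=\epsilon L_1+L_2$, where
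\[ L_2(t):=\frac{A}{2\pi\hat\eta\Lambda}\,\chi(t/\Lambda)\,(1-\sin2\pi t). \]
In this step, $O(1/\Lambda)$ denotes a function of $\tau$ which, together with its first two derivatives, is uniformly bounded by $C/\Lambda$.

The function $L_2$ and its first three derivatives are bounded by $C/\Lambda$ and supported in $[\Lambda,2\Lambda]$. Therefore, in the expansion of $P_L-P_{\epsilon L_1}$, every term other than $-\int L_2'(t)V(t+\tau)\,dt$ is $O(1/\Lambda)$. In this remaining term, the part containing $\chi'$ is also $O(1/\Lambda)$. Consequently,
\begin{align*}
P_L(\tau)-P_{\epsilon L_1}(\tau)
&=\frac A{\hat\eta}\int\eta(t)\cos\big(2\pi(t-\tau)\big)\,\frac1\Lambda\sum_{j\ge1}\chi\Big(\frac{t+j-\tau}\Lambda\Big)\,dt+O(1/\Lambda)\\
&=A\,\omega(\tau)\cos2\pi\tau+O(1/\Lambda),\qquad\qquad\omega(\tau):=\int_{-\tau/\Lambda}^\infty\chi .
\end{align*}
The second equality replaces a Riemann sum by its integral and uses that $\eta$ is even. (The first two $\tau$-derivatives of both the Riemann sum and $\omega$ are bounded by $C/\Lambda$.)

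We have $0\le\omega\le1$, and $\omega=1$ near zero. Thus $P_L'(0)$ and $\theta^2$ change by at most $C/\Lambda$ and remain positive. We obtain
\[ D(\tau)=D_1(\tau)+A\big(1-\omega(\tau)\cos2\pi\tau\big)+O(1/\Lambda). \]
The remainder and its derivative vanish at zero, because this is true of all the other terms. So the remainder is bounded in absolute value by $(C/\Lambda)\min\{1,\tau^2\}$. Since $1-\omega(\tau)\cos2\pi\tau\ge\sin^2\pi\tau$, inequality (\ref{D1}) gives (iii) with $\kappa:=\epsilon/16$ for large $\Lambda$.

\emph{Step 3: the integral of $\phi$.}
The number $\int\phi=-\int t\phi'(t)\,dt$ is an affine function of $t_0$ with slope $\theta^2\int(\eta')^2>0$. Choose $t_0$ so that it equals $\kappa$.
\end{proof}

For a trajectory and real \emph{values} $f_0,\dots,f_N$, define the \emph{gaps}
\[ \Gamma_{i,k}:=f_k-f_i-\fv{g_i}{y_{k-1}-y_{i-1}}\qquad(0\le i,k\le N). \]
In an orthogonal sum we add the values, so the gaps add as well. When a trajectory is multiplied by $\rho$, we multiply its values, and hence its gaps, by $\rho^2$. The trajectory (\ref{simplex}), with $f_0=0$ and $f_k=\frac12$ for $k\ge1$, has $\Gamma_{i,k}\ge f_i+f_k\ge\frac12$ for all $i\ne k$.

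\begin{proposition}\label{prop-surplus}
There is an absolute constant $C_1$ such that, for every sliding window of length $m\ge2$ and every $N$, some trajectory with values $f_k\ge f_0=0$ satisfies $\norm{g_k}\le C_1$, $\Gamma_{i,k}\ge0$ for all $i,k$, and
\[ \Gamma_{i,k}\ge m\qquad\text{whenever }\ i\ge C_1m\log m\ \text{ and }\ k\ge i+m/2 . \]
\end{proposition}

\begin{proof}
Take the functions of Lemma~\ref{lem-profile}; note that $\tilde y$ and $\tilde y'$ are bounded. For $0<\alpha\le1$, put $W(t):=\min\{1,e^{\alpha t}/m\}$ and define
\begin{gather*}
H(u,\tau):=\phi(u+\tau)-\phi(u)-\fv{\tilde g(u)}{\tilde y(u+\tau)-\tilde y(u)},\\
F(t):=\int_\Real W(t-u)\phi(u)\,du,\qquad\Gamma(t,\tau):=\int_\Real W(t-u)H(u,\tau)\,du .
\end{gather*}
All implied constants below are absolute. Since $\log W$ is $\alpha$-Lipschitz, $W(t-u)=W(t)(1+O(\alpha))$ for $|u|\le T+1$. In particular, $F(t)=W(t)(\kappa+O(\alpha))$, which is positive for small $\alpha$.

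For $|\tau|\le1$, the function $H(\cdot,\tau)$ is supported in $[-1,T+1]$ and has integral $D(\tau)$. It is $O(\tau^2)$, because $H(u,0)=0$ and $\partial_\tau H=\fv{\tilde g(u+\tau)-\tilde g(u)}{\tilde y'(u+\tau)}$. Hence $\Gamma(t,\tau)\ge W(t)(2\kappa-O(\alpha))\tau^2$. For $|\tau|\ge1$,
\[ \Gamma(t,\tau)=F(t+\tau)-F(t)+W(t)\big(D(\tau)+O(\alpha)\big)\ge W(t)\big(\kappa-O(\alpha)\big). \]
We can thus fix $\alpha$, independently of $m$, so that
\begin{equation}\label{contgap}
F(t)>0,\qquad\Gamma(t,\tau)\ge\frac\kappa2W(t)\min\{1,\tau^2\}\qquad(t,\tau\in\Real).
\end{equation}

We now discretize. Put $t_k:=k/m$. In the Hilbert space $L^2([0,\infty),W(u)\,du;\Real^2)$, define
\[
y_k(u):=m\tilde y(t_{k+1}-u),\quad v_k(u):=m\tilde v(t_{k+1}-u),\quad g_k(u):=m\big[\tilde s(t_{k+1}-u)-\tilde s(t_k-u)\big].
\]
These functions vanish for $k<0$, and $y_k=\sum_{j\ge0}v_{k-jm}-\sum_{i=0}^kg_i$. Together with Lemma~\ref{lem-profile} (i), this proves (\ref{traj}). Both $g_k$ and $\tilde g(t_k-\cdot)$ are supported in $[t_k-T,t_k+1]$, and they differ pointwise by $O(1/m)$. In particular, $\norm{g_k}=O(1)$.

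Assign the values $f_0:=0$ and $f_k:=mF(t_k)$ for $k\ge1$. Since $mF(0)=O(1)$,
\[
\Gamma_{i,k}=m\Big[F(t_k)-F(t_i)-\int_0^\infty W(u)\fv{g_i(u)}{\tilde y(t_k-u)-\tilde y(t_i-u)}\,du\Big]+O(1).
\]
Replacing $g_i(u)$ by $\tilde g(t_i-u)$ changes the integral by $O(1/m)$. Extending the resulting integral to $u<0$, where $W\le1/m$, also changes it by $O(1/m)$. The bracket then becomes $\Gamma(t_i,t_k-t_i)$. Thus
\[ \Gamma_{i,k}\ge m\Gamma(t_i,t_k-t_i)-C_0 \]
for an absolute constant $C_0>0$. Taking the orthogonal sum with $\sqrt{2C_0}$ times (\ref{simplex}) cancels the term $C_0$ for $i\ne k$, and $\Gamma_{i,i}=0$ in any case. By (\ref{contgap}), all gaps are now nonnegative. If $i\ge\alpha^{-1}m\log m$ and $k\ge i+m/2$, then $W(t_i)=1$ and the gap is at least $\kappa m/8$. Multiplication by $\sqrt{8/\kappa}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-sharp}]
Put
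\[ k_0:=\lceil C_1m\log m\rceil,\qquad\ell:=\lfloor m/2\rfloor,\qquad J:=\lfloor N/(4m)\rfloor,\qquad\mu:=\sqrt{m/N}. \]
Take $C$ large enough to ensure $N\ge\max\{4k_0,16m\}$. Define two $m$-periodic sequences by
\[ a_k:=\max\{0,\min\{k+1,\ell-k\}\},\qquad b_k:=\max\{0,\min\{k,2\ell-k\}\}\qquad(0\le k<m). \]
Define a scalar trajectory by $g^\circ_k:=s^\circ_k-s^\circ_{k-1}$, where $s^\circ_{-1}=0$ and
\[
(s^\circ_k,v^\circ_k,y^\circ_k):=
\begin{cases}
(a_k+\mu b_k,\ a_k+\mu b_k,\ 0)&\text{if }0\le k<m,\\
(\mu b_k,\ 0,\ a_k)&\text{if }k\ge m.
\end{cases}
\]
The conditions (\ref{traj}) follow from periodicity. We have $|g^\circ_i|\le2$ for $0\le i\le\ell$, and $|g^\circ_i|\le\mu$ otherwise. Also $0\le y^\circ_k\le\ell$, and $g^\circ_k=\mu$ whenever $y^\circ_{k-1}>0$. With the values $f^\circ_k:=\mu y^\circ_{k-1}$, the gaps are therefore
\[ \Gamma^\circ_{i,k}=(\mu-g^\circ_i)\,y^\circ_{k-1}. \]
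Such a gap can be negative only if $0\le i\le\ell$ and $k>m$, and it is then at least $-m$.

Take the orthogonal sum of $J$ copies, delayed by $k_0,k_0+m,\dots,k_0+(J-1)m$. At any time $i$, at most one copy is in its initial phase $0,\dots,\ell$. Hence the sum has $\norm{g_i}^2\le4+J\mu^2\le5$. Its gaps are at least $-m$, and they are nonnegative unless $i\ge k_0$ and $k\ge i+m/2$.

Now take the orthogonal sum with the trajectory of Proposition~\ref{prop-surplus}. All gaps become nonnegative, and $\norm{g_i}\le C_2:=\sqrt{C_1^2+5}$. Let $\bar g$ have entry $\mu$ in the $J$ scalar coordinates and zero elsewhere. Then $\norm{\bar g}\le1$, $f_0=0$, and $f_k\ge\fv{\bar g}{y_{k-1}}\ge0$. We use the standard convex interpolant (see, e.g., \cite{THG17}) with two further pieces:
\[ f(x):=\max\Big\{0,\ \fv{\bar g}{x},\ \max_{0\le i\le N}\big[f_i+\fv{g_i}{x-y_{i-1}}\big]\Big\}. \]
This function is $C_2$-Lipschitz, $f(y_{k-1})=f_k$, and $g_k\in\partial f(y_{k-1})$. Thus the trajectory is a run with $\beta=1$, and $x^*=0$ is optimal with value zero.

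Each scalar copy is periodic from some time not later than $N/2$, so it completes at least $J$ periods before time $N$. The sum of $a_k$ over one period is at least $\ell^2/4$. Since $J\ell\ge N/24$,
\[ f(\hat x_N)\ge\fv{\bar g}{\hat x_N}\ge\frac{\mu J^2\ell^2}{4(N+1)}\ge c\sqrt{mN}. \]
For general $M$ and $\beta$, multiply the trajectory by $\rho:=M/C_2$ and use the objective $(\rho^2/\beta)f(\beta x/\rho)$. This gives $\Err\ge cM^2\sqrt{mN}/\beta$.

Together with Lemma~\ref{lem-short}, this proves the lower bound for $\inf_\beta\Err$. The upper bound follows by minimizing the estimate of Theorem~\ref{thm-upper} (iii) over $\beta$, with $n=\bar m=m$.
\end{proof}

\section{Concluding remarks}

A selection of linearizations acts on the method only through the coefficients it gives to past normal vectors. Exact optimality holds precisely when these coefficients are nonnegative and never increase. A sliding window drops each normal vector and restores it every $m$ iterations. For small $\varepsilon$, this raises the complexity of Method~\ref{meth} (a) with a constant step from $\Theta(M^2R^2/\varepsilon^2)$ to $\Theta(mM^4R^4/\varepsilon^4)$. The optimal order in $\varepsilon$ is recovered by averaging the window models of lengths $m$ and $m+1$, or by using Method~\ref{meth} (b).

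We close with the limits of these results.
\begin{itemize}
\item The rates for stationary rules concern unit weights, and the dimension of the examples grows with $N$. We have not determined the rates in a fixed dimension.
\item The upper bound of order $N^{-1/4}$ uses the Euclidean structure. We do not know the corresponding rate for a general prox-function.
\item Proposition~\ref{prop-mono} uses only that $l_f(x_i;\cdot)$ is affine. Hence every monotone rule may also be used in the classical and the fast gradient methods of \cite{IF16}, for smooth problems and for the inexact oracle model. The behavior of those methods under non-monotone rules remains open.
\end{itemize}

\end{document}
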